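# The Worst-Case Exponent of the Minimum Contrast Estimator in Unlinked Monotone Regression with Ordinary Smooth Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unlinked monotone regression, covariates and responses are sampled separately and satisfy $Y\overset{d}{=}m_0(X)+\epsilon$, where $m_0$ is bounded and non-decreasing and the law of $\epsilon$ is known. For ordinary smooth noise of order $\beta$, Balabdaoui, Doss and Durot bounded the $L_1$-error of their minimum contrast estimator on interior intervals by $O_P(n^{-1/(4\beta+2)})$. We determine how far this exponent can be improved when the characteristic function of the noise has exact order $(1+|t|)^{-\beta}$. The error is always $O_P(n^{-1/(2\beta+2)})$. Conversely, for every $\beta>0$ and $\delta>0$, we construct one noise density and one regression function for which the error exceeds $n^{-1/(2\beta+2)-\delta}$ with probability tending to one. The estimator can therefore be polynomially slower than kernel deconvolution. The original paper also assumes that the modulus of the characteristic function is eventually monotone, which we do not require of this example. Under that extra assumption, we prove the same lower bound along a sequence of noise laws with fixed smoothness constants, so the exponent remains exact for bounds that are uniform in the noise.

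## 1 Introduction

When two variables are recorded by different agencies, or when a data set has been anonymized, the pairing between covariates and responses is lost. The unlinked regression model describes this situation. One observes $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ and knows only that

$$Y\overset{d}{=}m_0(X)+\epsilon, \tag{1}$$

where $\epsilon$ is independent of $X$ and has a known distribution function $\Phi_\epsilon$. If $m_0$ is non-decreasing, estimating it amounts to deconvolving the law of $m_0(X)$, as observed by Carpentier and Schlüter (2016).

Following an idea of Edelman (1988), Balabdaoui, Doss and Durot (2021), henceforth BDD, proposed to minimize

$$\mathbb M_n(m)=\int_{\mathbb R}\Big\{\mathbb H_n(y)-\frac1n\sum_{i=1}^n\Phi_\epsilon(y-m(X_i))\Big\}^2dy \tag{2}$$

over monotone $m$, where $\mathbb H_n$ is the empirical distribution function of the responses. The method needs no bandwidth. For ordinary smooth noise of order $\beta$, their Theorem 1 gives the $L_1$-rate $n^{-1/(4\beta+2)}$.

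Other estimators have faster guarantees. In Wasserstein distance, the kernel estimator of Dedecker, Fischer and Michel (2015) attains the minimax rate $n^{-1/(2\beta+1)}$ for $\beta>1/2$, and the rate $n^{-1/2}$ for $\beta<1/2$. For Gaussian and other supersmooth noise, minimax rates in shuffled or unlinked regression are given by Rigollet and Weed (2019) and Durot and Mukherjee (2024). None of these results says whether the slower rate of BDD comes from their proof or from their estimator.

Related work points both ways. Minimum distance estimators are rate optimal for finite mixtures (Heinrich and Kahn, 2018). Minimum contrast and least squares estimators can be suboptimal over specially chosen parameter sets (Birgé and Massart, 1993; Chatterjee, 2014), but here the parameter set is prescribed. For density deconvolution with a kernel discrepancy, Vashistha, Sarkar and Farahi (2026) obtain upper bounds that are slower than the minimax rate. We know of no lower bound that separates the minimizer of (2) from the minimax rate.

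In this paper, we show that both the proof and the estimator lose a power of $n$. Over ordinary smooth noise of order $\beta$, the worst-case exponent of the estimator is $1/(2\beta+2)$.

| | Bound of BDD | Worst case of the estimator | Kernel deconvolution |
|---|---|---|---|
| exponent | $\frac1{4\beta+2}$ | $\frac1{2\beta+2}$ | $\min\{\frac12,\frac1{2\beta+1}\}$ |
| $\beta=1/2$ | $1/4$ | $1/3$ | $1/2$ |
| $\beta=2$ | $1/10$ | $1/6$ | $1/5$ |

The upper bound uses a standard smoothing argument, as in Nguyen (2013) and Rousseau and Scricciolo (2024). The main contribution is the lower bound. We build a regression function with jumps of many sizes, which force the estimator to fit a coarse random fluctuation of $\mathbb H_n$ by oscillating on a much finer scale. The construction is in the spirit of the examples of Meyers (1963) and Serrin (1964), in which ellipticity alone yields almost no regularity beyond finite energy; see Balci et al. (2025) for a nonlocal version. We use no result from those papers.

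Section 2 gives the setting and Section 3 the theorems. Section 4 describes the example and the main steps of the proof, and Section 5 lists open questions. Proofs are in the Appendix.

## 2 The Minimum Contrast Estimator

### 2.1 Setup, Terminology, and Notation

Let $\mathcal M$ be the set of bounded, non-decreasing, right-continuous functions on $[0,1]$. We write $\phi_u(t)=\int e^{itx}u(x)\,dx$ and $\langle t\rangle=(1+t^2)^{1/2}$, and $\star$ denotes convolution. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Assumption B0.** The $X_i$ are i.i.d. with a continuous distribution function $F_0$ on $[0,1]$. The $Y_i$ are i.i.d. with distribution function $H_0$ and are independent of the $X_i$. Model (1) holds with $E\epsilon=0$, $m_0\in\mathcal M$ and $\|m_0\|_\infty\le K_0$.

**Assumption B1.** The noise has a density $f_\epsilon$, and there are $\beta,d_0,d_1>0$ such that
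$$d_0\langle t\rangle^{-\beta}\le|\phi_{f_\epsilon}(t)|\le d_1\langle t\rangle^{-\beta}\quad\text{for all }t\in\mathbb R .$$

This is the usual ordinary smoothness condition of Fan (1991), with a characteristic function that has no zeros. BDD also impose the following condition, which is their Assumption A5.

**Assumption B2.** For all large $T$, $\min_{|t|\le T}|\phi_{f_\epsilon}(t)|=|\phi_{f_\epsilon}(T)|$.

Their proof uses B2 only to bound this minimum from below by $cT^{-\beta}$, which already follows from B1.

We fix $a,b$ with $0<F_0(a)<F_0(b)<1$ and use the loss of BDD,
$$\ell(m)=\int_a^b|m-m_0|\,dF_0 .$$
Let $L_0$ be the distribution function of $m_0(X)$, and $\mathbb F_n$ the empirical distribution function of the covariates. For an estimator $\widehat m_n\in\mathcal M$, let $\widehat{\mathbb L}_n$ be the empirical distribution function of the values $\widehat m_n(X_i)$, and let $\widehat{\mathbb H}_n=f_\epsilon\star\widehat{\mathbb L}_n$. Then $\mathbb M_n(\widehat m_n)=\|\widehat{\mathbb H}_n-\mathbb H_n\|_2^2$.

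### 2.2 Exact and Approximate Minimizers

A *minimum contrast estimator* is any minimizer of $\mathbb M_n$ over $\mathcal M$. One exists by Proposition 2 of BDD. We use only two of its properties.

- **(E1)** $\mathbb M_n(\widehat m_n)=O_P(n^{-1})$.
- **(E2)** There is $\xi_n=O_P(n^{-2})$ such that replacing one of the numbers $\widehat m_n(X_i)$ in (2) by any real number never lowers the criterion by more than $\xi_n$.

Lemma 2 in the Appendix shows that minimizers have both properties.

## 3 Convergence Rates Under Ordinary Smooth Noise

**Theorem 1.** *Under Assumptions B0 and B1, every estimator satisfying (E1) has*
$$\ell(\widehat m_n)=O_P\big(n^{-1/(2\beta+2)}\big).$$
*For minimum contrast estimators, this bound is uniform over all $m_0$ and all noise laws that share $\beta$, $d_0$, $K_0$ and a bound on $E|\epsilon|$.*

Our main result shows that the exponent cannot be increased.

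**Theorem 2.** *Let $\beta>0$ and $\delta>0$. There is a positive symmetric density $f_\epsilon$ that has finite moments of all orders, satisfies Assumption B1 and*
$$|\phi_{f_\epsilon}^{(\nu)}(t)|\le C_\nu\langle t\rangle^{-\beta}\quad\text{for all }\nu\ge0, \tag{3}$$
*and has the following property. For every continuous $F_0$ and all $a,b$ as above, there is $m_0\in\mathcal M$ with $\|m_0\|_\infty\le5/2$ such that, under Assumption B0, every estimator satisfying (E1) and (E2) has*
$$\lim_{n\to\infty}P\Big(\ell(\widehat m_n)\ge n^{-\frac1{2\beta+2}-\delta}\Big)=1. \tag{4}$$

Neither $f_\epsilon$ nor $m_0$ depends on $n$. The next theorem shows that Assumption B2 does not improve the uniform bound in Theorem 1.

**Theorem 3.** *Take $\beta,\delta,F_0,a,b$ and $m_0$ from Theorem 2. There are symmetric densities $f^{(n)}$ that satisfy Assumptions B1 and B2, with $d_0$, $d_1$ and a bound on $E|\epsilon|$ independent of $n$, and have the following property. If the noise at sample size $n$ has density $f^{(n)}$, then every minimum contrast estimator satisfies (4).*

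We add three comments.

- **The example is not hard for other estimators.** Suppose that $\int_0^\infty P(|Y|\ge y)^{1/2}dy<\infty$, that $1/\phi_{f_\epsilon}$ is twice continuously differentiable, and that $1/\phi_{f_\epsilon}$ and its derivative are $O(\langle t\rangle^\beta)$. Theorem 3.1 of Dedecker, Fischer and Michel (2015) then gives a distribution function $\widetilde L_n$, computed from the responses, with $E\|\widetilde L_n-L_0\|_1=O(r_n)$. Here $r_n$ is $n^{-1/(2\beta+1)}$, $(n^{-1}\log n)^{1/2}$ or $n^{-1/2}$ according as $\beta>1/2$, $\beta=1/2$ or $\beta<1/2$. These conditions hold in Theorem 2. By (12) below, $\widetilde L_n^{-1}\circ\mathbb F_n$, truncated to $[-5/2,5/2]$, has loss $O_P(r_n)$. For small $\delta$, this is polynomially smaller than (4).

- **The result also concerns deconvolution.** The proof gives the same lower bound for the Wasserstein distance $\|\widehat{\mathbb L}_n-L_0\|_1$. It therefore applies to Edelman's estimator of a mixing distribution, used with this noise.

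- **These are worst-case statements.** They give no lower bound for a particular familiar noise, such as the Laplace law.

## 4 Construction of the Example

The idea is as follows. Suppose that $f_\epsilon$ is symmetric and that $L_0+\tau z'$ is a distribution function for a smooth $z$ and a suitable $\tau>0$. Put $g=f_\epsilon\star z$ and $\Psi=f_\epsilon\star g$. Up to small errors, optimality of the estimator implies
$$\int\Psi\,d(\widehat{\mathbb L}_n-L_0)\le\int g\,d(\mathbb H_n-H_0).$$
The right side is a centered average and is often negative. We arrange that $\Psi$ is essentially a sum of non-negative bumps of many widths, all but the narrowest lying in gaps of the support of $L_0$. A bump in a gap contributes a non-negative amount to the left side. The narrowest bumps must then supply the whole negative value. Their slopes are tiny, so $\widehat{\mathbb L}_n-L_0$ must be large.

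The difficulty is that $z$ has to be convex on every gap. Sections 4.1 and 4.2 achieve this.

We use the following notation. The class $\mathcal S^\mu$ consists of the smooth, real, even functions $\sigma$ for which all the seminorms $\sup_t\langle t\rangle^{\nu-\mu}|\sigma^{(\nu)}(t)|$, $\nu\ge0$, are finite. These seminorms define its topology. For vectors and matrices, membership and convergence are meant entrywise. We write $\sigma(D)u$ for the function with Fourier transform $\sigma\phi_u$.

Put $s=\beta+1$. Fix $\eta\in(0,1/2)$ so small that
$$\frac{1+3\eta}{2s+4\eta}<\min\Big\{\frac12,\ \frac1{2s}+\delta\Big\}, \tag{5}$$
and put $\alpha=s-\eta$.

### 4.1 Cascades

Fix an even integer $q\ge4s$. Let $\Lambda$ be the autocorrelation of the derivative of order $q/2$ of a nonzero smooth function with compact support. Then $\Lambda$ is even, $\phi_\Lambda\ge0$, and the moments of $\Lambda$ of order less than $q$ vanish. In particular, $\Lambda$ is negative on some interval. After dilating $\Lambda$ and multiplying it by a positive constant, we have
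$$\Lambda\le-1\ \text{ on }[A-2,A+2],\qquad\operatorname{supp}\Lambda\subset[-B,B],$$
for some $A\ge4$ and some integer $B\ge A+2$. Fix also a smooth probability density $\omega$ supported in $(A-1,A+1)$.

Let $R$ be a large multiple of $2B$. A *cell of level $j$* is an interval $x_0+R^{-j}[-2B,2B]$. Its *gap* is $x_0+R^{-j}[A-1,A+1]$, and its *core* is $x_0+R^{-j}[-1,1]$. The core is tiled by $R/(2B)$ cells of level $j+1$, which are the children of the cell.

A *cascade* with levels $0\le j_0<J$ consists of finitely many adjacent cells of level $j_0$ and all their descendants up to level $J$. For $j_0\le j\le J$, put
$$\psi_j(x)=R^{-\alpha j}\sum_{x_0}\omega\big(R^j(x-x_0)\big),$$
where $x_0$ runs over the centers of the cells of level $j$. These functions have disjoint supports, and
$$\|\psi_j^{(\nu)}\|_\infty\le C_\nu R^{(\nu-\alpha)j}. \tag{6}$$
Let $\boldsymbol\psi=(\psi^{\rm even},\psi^{\rm odd})^\top$ hold the sums of the $\psi_j$ over even and odd $j$. We index coordinates by $0$ and $1$.

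Finally, put $\gamma=R^{-s}$, $\mathbf u_0=(\gamma,1)^\top$, $\mathbf u_1=(1,\gamma)^\top$, and
$$\Sigma_l(t)=\sum_{i\ge0,\ i\equiv l\ (\mathrm{mod}\ 2)}R^{2si}\phi_\Lambda(t/R^i),\qquad\mathsf W_0=\Sigma_0\,\mathbf u_0\mathbf u_0^\top+\Sigma_1\,\mathbf u_1\mathbf u_1^\top .$$

**Proposition 1.** *The functions $t^{-2}\Sigma_0$ and $t^{-2}\Sigma_1$ belong to $\mathcal S^{2\beta}$. If $R$ is large enough, then $\mathsf W_0$ has an open neighborhood $\mathcal N$ in $\mathcal S^{2s}$ with the following property. For every $\mathsf W\in\mathcal N$, every cascade and every $j<J$, coordinate $j \bmod 2$ of $\mathsf W(D)\boldsymbol\psi$ is negative on the gaps of level $j$.*

We fix such an $R$ from now on.

### 4.2 The Noise Distribution

The next step realizes a matrix in $\mathcal N$ by means of a single probability density. The two coordinates of $\boldsymbol\psi$ are placed near different integers. Let $G$ be the symmetric Gamma density, with $\phi_G=\langle t\rangle^{-\beta}$.

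**Proposition 2.** *There is a symmetric density $f_\epsilon\ge cG$ that has finite moments of all orders and satisfies Assumption B1 and (3). There are also row vectors $\mathbf a_k\in\mathcal S^{2\beta}$, $\mathbf b_k\in\mathcal S^\beta$ and $\mathbf c_k\in\mathcal S^0$, $k\in\mathbb Z$, each seminorm of which is $O(e^{-c|k|})$. They can be chosen so that, for every cascade, the functions*
$$z_k=\mathbf a_k(D)\boldsymbol\psi,\qquad g_k=\mathbf b_k(D)\boldsymbol\psi,\qquad\Psi_k=\mathbf c_k(D)\boldsymbol\psi$$
*satisfy the following.*

1. *$z_k=0$ for $|k|\ge3$. Moreover, $z_0''\ge0$ on the gaps of even level $j<J$, and $z_{\pm1}''\ge0$ on the gaps of odd level $j<J$.*
2. *$\Psi_0=\psi^{\rm even}$, $\Psi_{\pm1}=\psi^{\rm odd}$ and $\Psi_{\pm2}=0$.*
3. *The sums $z=\sum_kz_k(\cdot-k)$, $g=\sum_kg_k(\cdot-k)$ and $\Psi=\sum_k\Psi_k(\cdot-k)$ satisfy $g=f_\epsilon\star z$ and $\Psi=f_\epsilon\star g$.*

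### 4.3 The Regression Function

Let $J_0$ be large. Since $\sum J^{-2}<\infty$, we can choose pairwise disjoint intervals
$$I_{J,\iota}\subset(-1/8,1/8),\qquad J\ge J_0,\quad1\le\iota\le J,$$
of length $5J^{-3}$. In each $I_{J,\iota}$ we place a cascade with levels $j_0=\lceil\sqrt J\rceil$ to $J$. Its initial cells lie in the middle fifth of $I_{J,\iota}$ and cover at least half of that fifth.

Let $\mathcal G$ be the union, over all these cascades, of the gaps of even level $j<J$ and of the translates by $\pm1$ of the gaps of odd level $j<J$. The gaps of the last level of each cascade are not included.

Let $L_0$ have a density that is a positive constant on each of the sets
$$[-5/2,-2),\qquad[-2,2]\setminus\mathcal G,\qquad(2,5/2],$$
and is zero elsewhere. Choose the three constants so that
$$F_0(a)<L_0(-2)<L_0(2)<F_0(b). \tag{7}$$
Define $m_0(x)=\inf\{w:L_0(w)>F_0(x)\}\wedge\frac52$. Then $m_0\in\mathcal M$, and $m_0(X)$ has distribution function $L_0$.

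### 4.4 The Optimality Condition and Its Consequence

Given a large $n$, let $J$ be the largest integer with
$$R^{(s+2\eta)J}\le\sqrt n,\qquad\text{and put}\qquad v_J=R^{(\beta-\alpha)j_0}J^{-3/2}. \tag{8}$$
For $\iota\le J$, take a smooth function $\chi$ with values in $[0,1]$ that is supported in $I_{J,\iota}$, equals $1$ on its middle three fifths, and satisfies $|\chi^{(\nu)}|\le C_\nu J^{3\nu}$. With the functions $g_k$ of the cascade in $I_{J,\iota}$, put
$$\bar g_\iota=\sum_k(\chi g_k)(\cdot-k),\qquad Z_{n,\iota}=\sqrt n\int\bar g_\iota\,d(H_0-\mathbb H_n).$$

**Proposition 3.** *For this $f_\epsilon$ and $m_0$, every estimator satisfying (E1) and (E2) has*
$$\max_{\iota\le J}Z_{n,\iota}\le C\sqrt n\,R^{(1-\alpha)J}\int_{-2}^2|\widehat{\mathbb L}_n-L_0|+o_P(v_J).$$

**Proposition 4.** *There is $c>0$ such that $P(\max_{\iota\le J}Z_{n,\iota}\ge cv_J)\to1$.*

Theorem 2 follows by combining these two propositions.

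## 5 Conclusions and Directions for Future Research

Under Assumption B1, the worst-case exponent of the minimum contrast estimator is $1/(2\beta+2)$ for every $\beta>0$. The same exponent is exact under B1 and B2 for bounds that are uniform in the noise. Two questions remain.

1. In Theorem 3, the frequency beyond which B2 applies grows with $n$. We do not determine the best exponent valid for each *fixed* noise law satisfying B2. By Theorem 2, a proof of a larger exponent would have to use B2 for more than a lower bound on $|\phi_{f_\epsilon}|$.

2. In our example, the ratio $d_1/d_0$ depends on $\delta$. We do not know the worst-case exponent for a prescribed ratio.

## Appendix A. Fourier Multipliers

The following estimates are standard. We include the short proof.

**Lemma 1.** *Let $\sigma\in\mathcal S^\mu$ have inverse Fourier transform $K$. In each bound below, $C$ is at most a constant times a finite sum of seminorms of $\sigma$.*

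1. *For $x\ne0$ and $N>\max\{0,1+\mu+\nu\}$, we have $|K^{(\nu)}(x)|\le C|x|^{-N}$. If $\mu>0$, then also $|K(x)|\le C|x|^{-1-\mu}$.*
2. *If $\mu=-\beta$, then $K$ is integrable and $|K(x)|\le CG(x)$ for $0<|x|\le1$.*
3. *Let $0<\mu<q$ and $T\ge1$. If $u$ is smooth with compact support, $\|u\|_\infty\le1$ and $\|u^{(q)}\|_\infty\le T^q$, then $\|\sigma(D)u\|_\infty\le CT^\mu$.*

*Proof.* Use a smooth dyadic partition of unity to write $\sigma=\sum_{i\ge0}\sigma_i$, with $\sigma_0$ supported in $|t|\le2$ and $\sigma_i$ in $2^{i-1}\le|t|\le2^{i+1}$. Integration by parts shows that the corresponding kernels satisfy, for every $N$,
$$|K_i^{(\nu)}(x)|\le C\,2^{i(1+\mu+\nu)}(1+2^i|x|)^{-N}.$$
Summing over $i$ gives Claim 1.

For $\mu=-\beta$, summing gives integrability and $|K(x)|\le C\int_{|x|}^2y^{\beta-2}dy$ for $0<|x|\le1$. Now $G$ is the density of the difference of two independent Gamma$(\beta/2,1)$ variables, so
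$$G(x)=ce^{-|x|}\int_0^\infty\{y(y+|x|)\}^{\beta/2-1}e^{-2y}dy .$$
Restricting this integral to $[|x|,2]$ gives Claim 2.

Finally, $\|K_i\star u\|_\infty\le C2^{i\mu}$. For $i\ge1$, the same estimate applied to $t^{-q}\sigma_i$ and $u^{(q)}$ gives the bound $C2^{i(\mu-q)}T^q$. Summing the smaller of the two bounds proves Claim 3. ∎

## Appendix B. Proofs

### B.1 A Preparatory Lemma

The lemma adapts arguments of BDD. Write $L_m$ for the distribution function of $m(X)$, with $m$ held fixed. Let $\Pi$ be the nearest-point projection onto $[F_0(a),F_0(b)]$, and let $\|u\|_{(\mu)}^2=(2\pi)^{-1}\int\langle t\rangle^{2\mu}|\phi_u|^2$.

**Lemma 2.** *Under Assumptions B0 and B1, minimum contrast estimators satisfy (E1) and (E2). Under (E1),*
$$\|\widehat{\mathbb H}_n-\mathbb H_n\|_2+\|\widehat{\mathbb H}_n-H_0\|_2=O_P(n^{-1/2}). \tag{9}$$
*Moreover, for every Schwartz function $u$ and every $m\in\mathcal M$,*
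$$\Big|\int u\,d(\widehat{\mathbb L}_n-L_0)\Big|\le d_0^{-1}\|u\|_{(s)}\|\widehat{\mathbb H}_n-H_0\|_2, \tag{10}$$
$$\|\widehat{\mathbb L}_n-L_{\widehat m_n}\|_\infty\le\|\mathbb F_n-F_0\|_\infty=O_P(n^{-1/2}), \tag{11}$$
$$\ell(m)=\int_{\mathbb R}|\Pi(L_m(w))-\Pi(L_0(w))|\,dw. \tag{12}$$

*Proof.* Both $\mathbb H_n(y)$ and $n^{-1}\sum_i\Phi_\epsilon(y-m_0(X_i))$ are averages of i.i.d. $[0,1]$-valued variables with mean $H_0(y)$. The expected squared $L_2$-distance of each from $H_0$ is therefore at most
$$n^{-1}\int H_0(1-H_0)\le n^{-1}(K_0+E|\epsilon|).$$
Hence $\mathbb M_n(m_0)=O_P(n^{-1})$. This gives (E1) for minimizers, and (9) follows from the triangle inequality.

The $X_i$ are almost surely distinct, so any $n$ real numbers, once sorted, are the values of some $m\in\mathcal M$ at the ordered covariates. Thus minimizers satisfy (E2) with $\xi_n=0$.

Inequality (10) follows from integration by parts, Plancherel's identity and B1. For (11) and (12), note that $\{m\le w\}$ is an initial segment of $[0,1]$ and that $|m-m_0|=\int|1_{\{m\le w\}}-1_{\{m_0\le w\}}|\,dw$. ∎

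### B.2 Proofs for Section 4

**Proof of Proposition 1.** We have $t^{-2}\Sigma_l(t)=\sum_{i\equiv l}R^{2\beta i}u(t/R^i)$, where $u(t)=t^{-2}\phi_\Lambda(t)$ is a Schwartz function that vanishes at $0$ to order at least $q-2>2\beta$. Differentiate $\nu$ times and split the sum at $R^i=\langle t\rangle$. Both parts are bounded by geometric series with sum $O(\langle t\rangle^{2\beta-\nu})$. This proves the first claim.

Let $x$ lie in a gap of level $j<J$, and put $\Lambda_i=R^i\Lambda(R^i\cdot)$. Let $e_{il}=\gamma$ if $i-l$ is even, and $e_{il}=1$ otherwise. Coordinate $j\bmod2$ of $\mathsf W_0(D)\boldsymbol\psi(x)$ equals
$$\sum_{i\ge0}\ \sum_{l=j_0}^JR^{2si}\,e_{ij}\,e_{il}\,(\Lambda_i\star\psi_l)(x). \tag{13}$$
We use two geometric facts. First, $x$ is at distance at least $R^{-j}$ from the support of every $\psi_l$ with $l\ne j$. Second, for $j_0\le i\le j$, the set $x+\operatorname{supp}\Lambda_i$ lies inside the cell of level $i$ containing $x$, and this cell meets no gap of lower level. In particular, the terms of (13) with $l<i\le j$ vanish.

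Put $E_j=R^{(2s-\alpha)j-2s}$. In the next three cases, $C$ does not depend on $R$.

*Terms with $i>j$.* Only $l=j$ contributes, because $BR^{-i}<R^{-j}$. The vanishing moments of $\Lambda$ and (6) give $|\Lambda_i\star\psi_j|\le CR^{-q(i-j)-\alpha j}$. Since $q\ge4s$, these terms sum to at most $CE_j$.

*Terms with $i<j$.* The term $l=i$, if present, is non-positive. Indeed, $x$ lies in the core of its cell of level $i$, and $\Lambda_i(x-y)<0$ for $y$ in the gap of that cell. By (6), the terms with $l>i$ sum to at most
$$C\sum_{i<j}R^{2si-\alpha(i+1)}\le CE_j .$$

*Terms with $i=j$.* The term $l=j$ is at most $C\gamma^2R^{(2s-\alpha)j}=CE_j$. The terms with $l>j$ are non-positive, because $\Lambda_j(x-y)\le-R^j$ for $y$ in the core of the cell containing $x$. The integral of $\psi_{j+1}$ over that core is $(2B)^{-1}R^{-j-\alpha(j+1)}$. So the term $l=j+1$ is at most
$$-(2B)^{-1}\gamma R^{2sj-\alpha(j+1)}=-(2B)^{-1}R^\eta E_j .$$

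Altogether, (13) is at most $\{C-(2B)^{-1}R^\eta\}E_j$. Fix $R$ so large that this is at most $-E_j$.

Now let $\sigma\in\mathcal S^{2s}$. Apply Claim 3 of Lemma 1 for $l\le j$, and Claim 1 for $l>j$. This gives
$$\sum_l|\sigma(D)\psi_l(x)|\le C_\sigma\Big(\sum_{l\le j}R^{(2s-\alpha)l}+R^{2sj}\sum_{l>j}R^{-\alpha l}\Big)\le CC_\sigma R^{2s}E_j,$$
where $C_\sigma$ is a constant times a finite sum of seminorms of $\sigma$. The bound is uniform over cascades, $j$ and $x$. Applying it to the entries of $\mathsf W-\mathsf W_0$ completes the proof. ∎

**Proof of Proposition 2.**

*Step 1: three trigonometric polynomials.* Put
$$p_0(\theta)=\gamma+\cos\theta-(1+\gamma)\cos2\theta=(1-\cos\theta)\{1+2\gamma+2(1+\gamma)\cos\theta\},$$
$$p_1(\theta)=1+\gamma\cos\theta-(1+\gamma)\cos2\theta=(1-\cos\theta)\{2+\gamma+2(1+\gamma)\cos\theta\}.$$
Let $\theta_0$ and $\theta_1$ be the zeros in $(0,\pi)$ of $p_1$ and $p_0$, respectively. They are distinct because $\gamma<1$. Put $\theta_2=0$ and $p_2(\theta)=(\cos\theta-\cos\theta_0)(\cos\theta-\cos\theta_1)$.

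Then $p_l(\theta_{l'})\ne0$ exactly when $l=l'$. Hence the entries of $\mathbf p=(p_0,p_1,p_2)^\top$ form a basis of the span of $1,\cos\theta,\cos2\theta$. Let $U$ be the $3\times2$ matrix whose row $l$ holds the coefficients of $1$ and $\cos\theta$ in $p_l$. Its first two rows are $\mathbf u_0^\top$ and $\mathbf u_1^\top$. Call the third $\mathbf u_2^\top$.

For $0<r<1$, let $P_r(\theta)=\sum_kr^{|k|}e^{ik\theta}$ be the Poisson kernel, and put
$$Q_l(\theta)=\tfrac12\{P_r(\theta-\theta_l)+P_r(\theta+\theta_l)\}=\sum_kr^{|k|}\cos(k\theta_l)e^{ik\theta}>0 .$$
Write $\int_{\mathbb T}$ for the average over a period. As $r\uparrow1$, $(1-r)P_r^2$ is an approximate identity, and $P_r$ stays bounded outside any neighborhood of $2\pi\mathbb Z$. Therefore
$$(1-r)\int_{\mathbb T}Q_iQ_{i'}\,p_l\,p_{l'}\longrightarrow w_l\,1_{\{i=i'=l=l'\}}, \tag{14}$$
where $w_l=p_l(\theta_l)^2/2$ for $l=0,1$, and $w_2=p_2(0)^2$.

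*Step 2: the density.* For $\rho>0$ and $l=0,1$, put
$$\varphi_l=\big\{w_l\big(\rho\langle t\rangle^{2\beta}+t^{-2}\Sigma_l\big)\big\}^{-1/2}.$$
Since $\Sigma_l\ge0$, Proposition 1 shows that $\varphi_l\in\mathcal S^{-\beta}$ and $\varphi_l\asymp\langle t\rangle^{-\beta}$. Let $f_l$ be the inverse Fourier transform of $\varphi_l$. These two functions may change sign, so we dominate them by a third.

By Lemma 1, the numbers $b_N=\sup_{|x|\ge N}(|f_0|+|f_1|)$ decay faster than every power of $N$. Put
$$f_2(x)=M\Big\{G(x)+\sum_{N\ge1}b_Ne^{-x^2/N^2}\Big\},\qquad\varphi_2=\phi_{f_2}.$$
The series is a Schwartz function with non-negative Fourier transform. Thus $\varphi_2\in\mathcal S^{-\beta}$ and $\varphi_2\ge M\langle t\rangle^{-\beta}$. For large $M$ we have $f_2\ge2(|f_0|+|f_1|)$. This follows from Claim 2 of Lemma 1 on $|x|\le1$, and from the $N$th term of the series on $N\le|x|\le N+1$.

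Define
$$f_\epsilon=V^{-1}\sum_{k\in\mathbb Z}r^{|k|}\sum_{l=0}^2\cos(k\theta_l)f_l(\cdot-k),\qquad\Theta(t,\theta)=V^{-1}\sum_{l=0}^2\varphi_l(t)Q_l(\theta),$$
with $V>0$ chosen so that $\Theta(0,0)=1$. Since $\theta_2=0$, the $k$th inner sum lies between $\frac12f_2(\cdot-k)$ and $\frac32f_2(\cdot-k)$. Hence $f_\epsilon$ is a symmetric density with all moments finite, and $f_\epsilon\ge cG$.

Its Fourier transform is $\Theta(t,t)$. Each $Q_l$ is smooth, positive and periodic, so (3) holds and
$$\Theta(t,\theta)\asymp\langle t\rangle^{-\beta}\quad\text{uniformly in }t\text{ and }\theta. \tag{15}$$
In particular, Assumption B1 holds.

*Step 3: choice of $\rho$, $M$ and $r$.* Let $\Gamma(t)=\int_{\mathbb T}\Theta(t,\cdot)^2\,\mathbf p\mathbf p^\top$ and $\lambda=\{(1-r)V^2\}^{-1}$. Each entry of $\Gamma$ is a linear combination of the products $\varphi_i\varphi_{i'}$, and these products do not depend on $r$. By (14),
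$$\lambda^{-1}\Gamma\to\operatorname{diag}(w_l\varphi_l^2)\quad\text{in }\mathcal S^{-2\beta}\text{ as }r\uparrow1 .$$
The diagonal entries of the limit are at least $c\langle t\rangle^{-2\beta}$. By Cramer's rule, the inverses therefore converge in $\mathcal S^{2\beta}$. Consequently, in $\mathcal S^{2s}$,
$$\mathsf W:=\lambda t^2U^\top\Gamma^{-1}U\longrightarrow\mathsf W_0+\rho t^2\langle t\rangle^{2\beta}(\mathbf u_0\mathbf u_0^\top+\mathbf u_1\mathbf u_1^\top)+\frac{t^2}{w_2\varphi_2^2}\,\mathbf u_2\mathbf u_2^\top .$$
For fixed $\rho$, the last term is proportional to $M^{-2}$. Choose first $\rho$ small, then $M$ large, then $r$ close to $1$, so that $\mathsf W\in\mathcal N$.

*Step 4: the multipliers.* Define $\mathbf a_k(t)$, $\mathbf b_k(t)$ and $\mathbf c_k(t)$ as the $k$th Fourier coefficients in $\theta$ of
$$\mathbf p^\top\Gamma^{-1}U,\qquad\Theta\,\mathbf p^\top\Gamma^{-1}U,\qquad\Theta^2\,\mathbf p^\top\Gamma^{-1}U,$$
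respectively. These coefficients are real, even in $k$, and of the stated orders. Their seminorms decay exponentially because the $Q_l$ are analytic. Summing the Fourier series at $\theta=t$ proves Claim 3.

The $p_l$ have degree $2$, so $z_k=0$ for $|k|\ge3$. By the definition of $U$,
$$-\lambda\,(z_0'',\,2z_1'')^\top=\mathsf W(D)\boldsymbol\psi .$$
Claim 1 now follows from Proposition 1.

Finally, $\int_{\mathbb T}\mathbf p\,\Theta^2\mathbf p^\top\Gamma^{-1}U=U$. By linearity, for every $p=x_0+x_1\cos\theta+x_2\cos2\theta$,
$$\int_{\mathbb T}p\,\Theta^2\mathbf p^\top\Gamma^{-1}U=(x_0,x_1).$$
Thus $\mathbf c_0=(1,0)$, $\mathbf c_{\pm1}=(0,1)$ and $\mathbf c_{\pm2}=0$, which is Claim 2. ∎

**Proof of Proposition 3.**

*Step 1: an optimality inequality.* We show that, uniformly over distribution functions $L_1$ supported in $[-5/2,5/2]$,
$$\int(\widehat{\mathbb H}_n-\mathbb H_n)\,\{f_\epsilon\star(L_1-L_0)\}\ge-O_P(n^{-1}). \tag{16}$$
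Write $\widehat w_i=\widehat m_n(X_i)$. Symmetry of the noise gives
$$\widehat{\mathbb L}_n\le2\widehat{\mathbb H}_n\le4\max\{H_0,|\widehat{\mathbb H}_n-H_0|\}.$$
Since $n\widehat{\mathbb L}_n$ is integer-valued, we also have $\widehat{\mathbb L}_n\le n\widehat{\mathbb L}_n^2$. Hence
$$\widehat{\mathbb L}_n\le4H_0+16n(\widehat{\mathbb H}_n-H_0)^2 .$$
Integrate this over the negative half-line, and argue in the same way for $1-\widehat{\mathbb L}_n$ on the positive half-line. By (9), $n^{-1}\sum_i|\widehat w_i|=O_P(1)$.

Replacing $\widehat w_i$ by $w$ adds $n^{-1}\{\Phi_\epsilon(\cdot-w)-\Phi_\epsilon(\cdot-\widehat w_i)\}$ to $\widehat{\mathbb H}_n$. The expression in braces has squared $L_2$-norm at most $|w-\widehat w_i|$. So (E2) gives
$$\frac2n\int(\widehat{\mathbb H}_n-\mathbb H_n)\{\Phi_\epsilon(\cdot-w)-\Phi_\epsilon(\cdot-\widehat w_i)\}\ge-\xi_n-\frac{|w-\widehat w_i|}{n^2}.$$
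Averaging over $i$ and over $w\sim L_1$ yields
$$\int(\widehat{\mathbb H}_n-\mathbb H_n)(f_\epsilon\star L_1-\widehat{\mathbb H}_n)\ge-O_P(n^{-1}).$$
By (9), replacing the last $\widehat{\mathbb H}_n$ by $H_0$ changes the left side by $O_P(n^{-1})$. This proves (16).

*Step 2: localization.* Fix $\iota\le J$ and drop it from the notation. All bounds below are uniform in $\iota$. Define $\bar z=\sum_k(\chi z_k)(\cdot-k)$ and $\bar\Psi=\sum_k(\chi\Psi_k)(\cdot-k)$.

Apply Claim 3 of Lemma 1 to each $\psi_j$ and its derivatives, using (6) and $\mathcal S^0\subset\mathcal S^{\beta/2}$. Since $2s-\alpha=s+\eta$ and $\alpha>\beta$, summation over $j$ gives
$$\|\bar z''\|_\infty\le CJ^6R^{(s+\eta)J},\qquad\|\bar g\|_\infty\le CJ^{3/2}v_J,\qquad\sum_k\|\Psi_k\|_\infty\le CR^{(\beta/2-\alpha)j_0}=o(v_J). \tag{17}$$
The last equality holds because $R^{-\beta j_0/2}$ decays faster than every power of $J$.

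If $x\in\operatorname{supp}(1-\chi)$ and $y\in\operatorname{supp}\boldsymbol\psi$, then $|x-y|\ge cJ^{-3}\langle x\rangle$. Also $\|\boldsymbol\psi\|_1\le CR^{-\alpha j_0}$. By Claim 1 of Lemma 1, each fixed Sobolev norm of $(1-\chi)z_k$, $(1-\chi)g_k$ and $(1-\chi)\Psi_k$ is therefore at most
$$Ce^{-c|k|}J^CR^{-\alpha j_0}=e^{-c|k|}\,o(v_J). \tag{18}$$
Hence $z-\bar z$, $g-\bar g$ and $\Psi-\bar\Psi$ are $o(v_J)$ in the norm $\|\cdot\|_{(s)}$. The same holds for $f_\epsilon\star\bar z-\bar g$.

*Step 3: a competitor.* The function $\bar z$ is supported in $I_{J,\iota}+\{-2,\dots,2\}$. This set lies in $[-5/2,5/2]$ and meets $\mathcal G$ only in the gaps and translated gaps of the present cascade. By Claim 1 of Proposition 2, $\bar z''\ge0$ on $\mathcal G$. On the rest of $[-5/2,5/2]$, the density of $L_0$ is bounded below. By (17),
$$L_1=L_0+\tau\bar z',\qquad\tau=cJ^{-6}R^{-(s+\eta)J},$$
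is a distribution function supported in $[-5/2,5/2]$ if $c$ is small.

By (8), $(\sqrt n\,\tau)^{-1}\le CJ^6R^{-\eta J}$. This is $o(v_J)$, because $v_J=R^{-O(\sqrt J)}$. Thus (16), (9) and Step 2 give
$$\int(\widehat{\mathbb H}_n-\mathbb H_n)\,\bar g'\ge-o_P(v_J/\sqrt n).$$
After integration by parts, this reads
$$Z_{n,\iota}\le-\sqrt n\int\bar g\,d(\widehat{\mathbb H}_n-H_0)+o_P(v_J).$$
By symmetry of $f_\epsilon$ and Claim 3 of Proposition 2, $\int g\,d(\widehat{\mathbb H}_n-H_0)=\int\Psi\,d(\widehat{\mathbb L}_n-L_0)$. Using Step 2, (9) and (10), we obtain
$$Z_{n,\iota}\le-\sqrt n\int\bar\Psi\,d(\widehat{\mathbb L}_n-L_0)+o_P(v_J). \tag{19}$$

*Step 4: the three parts of $\bar\Psi$.* First consider the terms with $|k|\ge3$. Fix a smooth function $\zeta\ge1_{[-1/8,1/8]}$ supported in $(-1/2,1/2)$. For $|k|\ge3$, the function $\zeta(\cdot-k)$ vanishes on the support of $L_0$. Hence
$$\Big|\int(\chi\Psi_k)(\cdot-k)\,d(\widehat{\mathbb L}_n-L_0)\Big|\le\|\Psi_k\|_\infty\int\zeta(\cdot-k)\,d(\widehat{\mathbb L}_n-L_0).$$
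By (9), (10) and (17), these terms sum to $o_P(v_J/\sqrt n)$.

By Claim 2 of Proposition 2, the remaining terms of $\bar\Psi$ sum to
$$\psi^{\rm even}+\psi^{\rm odd}(\cdot-1)+\psi^{\rm odd}(\cdot+1).$$
In this sum, the levels $j<J$ form a non-negative function supported in $\mathcal G$. Since $L_0$ puts no mass on $\mathcal G$, its integral against $\widehat{\mathbb L}_n-L_0$ is non-negative.

Level $J$ gives a function supported in $[-2,2]$ whose derivative is at most $CR^{(1-\alpha)J}$ in absolute value. Its integral against $\widehat{\mathbb L}_n-L_0$ is at least $-CR^{(1-\alpha)J}\int_{-2}^2|\widehat{\mathbb L}_n-L_0|$.

Insert these three bounds in (19). Each error term is a deterministic $o(v_J)$ times an $O_P(1)$ variable that does not depend on $\iota$. We may therefore take the maximum over $\iota$. ∎

**Proof of Proposition 4.** We first show that
$$E\,\bar g_\iota(Y)^2\ge cv_J^2. \tag{20}$$
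The functions $\sum_k\phi_{\Psi_k}(t)e^{ik\theta}$ and $\Theta(t,\theta)\sum_k\phi_{g_k}(t)e^{ik\theta}$ are equal. So Parseval's identity in $\theta$, (15) and Claim 2 of Proposition 2 give
$$\sum_k|\phi_{g_k}(t)|^2\ge c\langle t\rangle^{2\beta}\sum_k|\phi_{\Psi_k}(t)|^2\ge c\langle t\rangle^{2\beta}|\phi_{\boldsymbol\psi}(t)|^2 .$$
Since $|\phi_{g_k}|\le Ce^{-c|k|}\langle t\rangle^\beta|\phi_{\boldsymbol\psi}|$, the lower bound remains true, with a smaller $c$, when the first sum is restricted to $|k|\le k_0$ for a large constant $k_0$. With $\psi=\sum_j\psi_j$, it follows that
$$\sum_{|k|\le k_0}\|g_k\|_2^2\ge c\|\psi\|_{(\beta)}^2 .$$

Put $T=R^{j_0}$. The initial cells have total length of order $J^{-3}$, so $\|\psi_{j_0}^{(\nu)}\|_2\asymp T^{\nu-\alpha}J^{-3/2}$ for each $\nu$. The inequality $|t|^{2q-2\beta}\le T^{-2\beta}(T^{2q}+t^{2q})$ then gives
$$\|\psi_{j_0}^{(q)}\|_{(-\beta)}\le CT^{q-\beta-\alpha}J^{-3/2}.$$
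Different levels have disjoint supports, so
$$cT^{q-2\alpha}J^{-3}\le\|\psi_{j_0}^{(q/2)}\|_2^2=\Big|\int\psi\,\psi_{j_0}^{(q)}\Big|\le\|\psi\|_{(\beta)}\|\psi_{j_0}^{(q)}\|_{(-\beta)} .$$
Hence $\|\psi\|_{(\beta)}\ge cv_J$. By (18), $\sum_{|k|\le k_0}\|\chi g_k\|_2^2\ge cv_J^2$ for large $J$. The density of $Y$ is continuous and positive, being the convolution of $f_\epsilon>0$ with a bounded density. It is thus bounded below on $[-k_0-1,k_0+1]$, and (20) follows.

The function $\bar g_\iota$ is supported in $I_{J,\iota}+\mathbb Z$. This set has $H_0$-probability $O(J^{-3})$, because $Y$ modulo $1$ has a bounded density. By the Cauchy–Schwarz inequality,
$$\{E\bar g_\iota(Y)\}^2\le CJ^{-3}E\bar g_\iota(Y)^2 .$$
So $\operatorname{Var}\bar g_\iota(Y)\ge cv_J^2$. For different $\iota$ the supports are disjoint, so the correlations are $O(J^{-3})$. By (17), the standardized variables $\bar g_\iota(Y)$ are bounded by $CJ^{3/2}=o(\sqrt n)$.

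For fixed $N$, the Lindeberg–Feller theorem now shows that the standardized versions of $Z_{n,1},\dots,Z_{n,N}$ converge jointly to independent standard normal variables. With $\Phi$ the standard normal distribution function and a constant $c$ that does not depend on $N$,
$$\limsup_nP\Big(\max_{\iota\le J}Z_{n,\iota}<cv_J\Big)\le\Phi(1)^N .$$
Let $N\to\infty$. ∎

### B.3 Proofs for Section 3

Fix a symmetric Schwartz probability density $\kappa$ whose Fourier transform is non-negative and supported in $[-1,1]$. Put $\kappa_h=h^{-1}\kappa(\cdot/h)$. Every distribution function $L$ satisfies $\|L-\kappa_h\star L\|_1\le Ch$.

**Proof of Theorem 1.** Put $K_1=K_0+1$. For $h\le1$, the Cauchy–Schwarz inequality, Plancherel's identity and B1 give
$$\int_{-K_1}^{K_1}|\widehat{\mathbb L}_n-L_0|\le Ch+\sqrt{2K_1}\,\|\kappa_h\star(\widehat{\mathbb L}_n-L_0)\|_2\le Ch+Ch^{-\beta}\|\widehat{\mathbb H}_n-H_0\|_2 .$$
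Take $h=n^{-1/(2\beta+2)}$. By (9) and (11),
$$\int_{-K_1}^{K_1}|L_{\widehat m_n}-L_0|=O_P(h).$$
By monotonicity, this integral is an upper bound for both $L_{\widehat m_n}(-K_1)$ and $1-L_{\widehat m_n}(K_1)$. So, with probability tending to one, the integrand in (12) vanishes outside $[-K_1,K_1]$. Since $\Pi$ is $1$-Lipschitz, $\ell(\widehat m_n)=O_P(h)$.

For minimizers, these bounds and those in the proof of Lemma 2 involve $m_0$ and the noise only through $\beta$, $d_0$, $K_0$ and $E|\epsilon|$. This gives the uniformity. ∎

**Proof of Theorem 2.** Take $f_\epsilon$ from Proposition 2 and $m_0$ from Section 4.3. By (8), $R^J\asymp n^{1/(2s+4\eta)}$ and $v_J=n^{-o(1)}$. Propositions 3 and 4 show that, with probability tending to one,
$$\int_{-2}^2|\widehat{\mathbb L}_n-L_0|\ge c\,n^{-1/2}R^{(\alpha-1)J}v_J=n^{-\frac{1+3\eta}{2s+4\eta}-o(1)} .$$
By (7), $|\Pi(x)-\Pi(L_0(w))|\ge c|x-L_0(w)|$ for all $x\in[0,1]$ and $|w|\le2$. So (11) and (12) give
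$$\ell(\widehat m_n)\ge c\int_{-2}^2|\widehat{\mathbb L}_n-L_0|-O_P(n^{-1/2}).$$
The choice (5) of $\eta$ now yields (4). ∎

**Proof of Theorem 3.** Fix $c_0>0$ with $f_\epsilon\ge c_0G$. For $h\le1$, put
$$f^h=c_0G+\kappa_h\star(f_\epsilon-c_0G).$$
This is a symmetric density whose first absolute moment is bounded uniformly in $h$. Its Fourier transform is the convex combination
$$\{1-\phi_\kappa(ht)\}\,c_0\langle t\rangle^{-\beta}+\phi_\kappa(ht)\,\phi_{f_\epsilon}(t).$$
Since $\phi_{f_\epsilon}>0$, Assumption B1 holds with constants independent of $h$. The transform is positive and equals $c_0\langle t\rangle^{-\beta}$ for $|t|\ge1/h$, so B2 holds as well.

As $h\to0$, we have $\|f^h-f_\epsilon\|_1\to0$, and the $L_2$-distance between the two distribution functions tends to $0$. Let $f^{(n)}=f^{h_n}$, with $h_n$ so small that both distances are at most $n^{-2}$.

The square roots of the criteria (2) built from $f^{(n)}$ and from $f_\epsilon$ differ by at most $n^{-2}$, uniformly in $m$. Let $\widehat m_n$ minimize the first criterion, and let $\mathbb M_n$ denote the second. Then
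$$\mathbb M_n(\widehat m_n)^{1/2}\le\inf_{m\in\mathcal M}\mathbb M_n(m)^{1/2}+2n^{-2}.$$
If the data are generated with noise $f_\epsilon$, it follows that $\widehat m_n$ satisfies (E1) and (E2), and hence (4). The laws of the data under $f_\epsilon$ and under $f^{(n)}$ differ by at most $n\cdot n^{-2}$ in total variation. So (4) also holds under $f^{(n)}$. ∎
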